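# Graph Prediction with the Fewest Features: A Threshold at Half the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Richard, Savalle and Vayatis predict an evolving graph by forecasting $d$ linear features and decoding them with the sum of the $\ell_1$ and trace norms. We ask how many features this decoder needs before a given graph can be its output. For generic edge weights we answer exactly, on both sides of a sharp degree threshold. One feature suffices for every large connected graph whose degrees are at most slightly less than half its rank. If all degrees are at least slightly more than $n/2$, the answer is the number of edges minus $\binom n2$. The first result also shows that a generic sparse connected matrix is determined up to scale by its support and its polar factor.

## 1. Introduction

We consider the prediction of a weighted bipartite graph, such as the purchases of products by users, from a few linear statistics of its adjacency matrix. Richard et al. (2012) forecast these statistics by an autoregression and then look for a sparse and low-rank matrix that matches the forecast. They leave open the choice of the feature map and the relation between their convex and factorized objectives. A more basic question bears on both: *given a graph, what is the least number of features with which it can be the prediction?*

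For one penalty the answer is classical. The $\ell_1$ norm needs one feature per edge, and the trace norm needs $\binom{r+1}2$ features at rank $r$ (Pataki, 1998; Boyer et al., 2019). With Gaussian features, the sum of the two norms needs the same order of measurements as the better of them (Oymak et al., 2015).

The closest work is that of Drusvyatskiy et al. (2015) on the faces of the unit ball of the sum. They express the dimension of a face through singular vectors and bound it from below by counting zeros. They also show that rank-one matrices with a prescribed support are exposed by a set of functionals of positive measure. Their lower bound is vacuous for matrices with fewer than $\binom n2$ nonzero entries. We determine the dimension from the graph, and find two regimes.

1. **Degrees below half the rank.** Almost every weighting of a connected graph can be predicted from a single feature. This persists when the feature is perturbed.
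2. **Degrees above half the rank.** The counting bound is exact for every graph.

Related identification problems include recovering a graph from all its eigenspaces (De Castro et al., 2017) and a local Hamiltonian from one eigenstate (Qi & Ranard, 2019). Like the latter authors, we use analyticity to pass from one example to almost all. Adding one node at a time is a standard method in rigidity theory, where degree conditions are known for related completion problems (Garamvölgyi et al., 2025). There the vectors are generic and independent of the graph. Here they are singular vectors of a matrix supported on the graph, and this dependence is the main difficulty.

## 2. Formulation of the problem

Fix $\tau,\gamma>0$ and let $\mathcal N(S)=\tau\|S\|_*+\gamma\|S\|_1$ for $S\in\mathbb R^{n\times n}$. For a feature map $\omega(S)=(\langle\Omega_i,S\rangle)_{i\le d}$, the convex objective of Richard et al. (2012) is
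$$\mathcal L(S,W)=J_1(W)+\frac1d\|W^\top\omega(A_T)-\omega(S)\|_2^2+\mathcal N(S),$$
where $J_1$ fits the autoregression to past graphs. Whatever the data, the predicted matrix minimizes $\mathcal N$ among matrices with the same features.

**Definition 1.** For $A\ne0$, let $d(A)$ be the least $d$ for which some linear $\omega:\mathbb R^{n\times n}\to\mathbb R^d$ makes $A$ the unique minimizer of $\mathcal N$ on $\{S:\omega(S)=\omega(A)\}$.

The map $\omega$ may depend on $A$. Thus $d(A)$ is the limit of what any choice of features can achieve.

A graph is a set $G\subset[n]\times[n]$ of edges joining rows to columns, and $\mathbb R^G$ is the space of matrices vanishing outside $G$. Degrees are the numbers of edges in the rows and in the columns. Isolated nodes are ignored when we call $G$ connected. The *rank* of $G$ is its matching number. This is the largest rank of a matrix in $\mathbb R^G$, and is attained almost everywhere.

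Let $A\in\mathbb R^G$ have compact SVD $U\Sigma V^\top$. Its polar factors are $Q=UV^\top$ and $H=V\Sigma V^\top$. Put
$$F_G(A)=\{M=M^\top:\ \operatorname{range}M\subset\operatorname{range}H,\ QM\in\mathbb R^G\}.$$
This space always contains $H$. The following is a reformulation of Theorem 3.2 of Drusvyatskiy et al. (2015).

**Proposition 1.** *If $A\neq0$ has support $G$, then $d(A)=\dim F_G(A)$.*

For invertible $A$, counting equations gives
$$d(A)\ge |G|-\binom n2.\tag{1}$$

## 3. Exact number of features

**Theorem 1.** *There is an absolute constant $r_0$ such that the following holds for every graph $G$ of rank $r\ge r_0$ and Lebesgue-almost every $A\in\mathbb R^G$.*

1. *If $G$ is connected and all degrees are at most $r/2-r^{15/16}$, then $d(A)=1$.*
2. *If all degrees are at least $n/2+n^{15/16}$, so that $r=n$, then $d(A)=|G|-\binom n2$.*

Part 1 says that $A/\mathcal N(A)$ is an extreme point of the unit ball of $\mathcal N$. It assumes no expansion or randomness of $G$, and it allows $r$ to be much smaller than $n$.

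**Corollary 1.** *For $G$ as in part 1, there is a nonempty open set of matrices $\Omega$ with the following property. If $\omega=\langle\Omega,\cdot\rangle$ is the only feature, then for any data, every nonzero prediction of $\mathcal L$ has support exactly $G$ and rank $r$.*

The theorem can also be read without reference to penalties.

**Corollary 2.** *For $G$ as in part 1, almost every $A\in\mathbb R^G$ is determined within $\mathbb R^G$, up to a positive scalar, by its polar factor $Q$. For $G$ as in part 2, the polar factors of matrices in $\mathbb R^G$ contain a nonempty open subset of the orthogonal group.*

All proofs are in the appendix.

## 4. Examples

### 4.1. Regular and random graphs

Let $G$ be connected and $\Delta$-regular, with $n$ large and $|\Delta-n/2|\ge n^{15/16}$. For almost all weights,
$$d(A)=\max\Big\{1,\ |G|-\binom n2\Big\}.$$
The same formula holds with probability tending to one when edges appear independently with a fixed probability $p\in(0,1)$, $p\ne1/2$, and carry independent Gaussian weights.

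The constant $1/2$ is optimal in both parts. At degree $n/2$, inequality (1) gives $d(A)\ge n/2$. At degree at most $(n-1)/2$, the expression in part 2 is not positive.

Rank and sparsity alone do not determine the answer. The bidiagonal pattern is a tree with $2n-1$ edges and rank $n$, and for large $n$ it needs one feature. The diagonal together with a full first row is another such tree. It needs at least two, because $F_G(A)$ contains the rank-one matrix $Q^\top e_1e_1^\top Q$.

### 4.2. Comparison of penalties

The factorized objective $\mathcal J$ of Richard et al. (2012) writes $S=UV^\top$ and penalizes $\|U\|_1+\|V\|_1$. At a minimizer, fix $V$, $W$ and the features of $S$. What remains is a linear program in $U$ with $d$ constraints, so some minimizer has $\|U\|_0\le d$. A unique prediction of $\mathcal J$ therefore has rank at most $d$. For the graphs in part 1 we get the following comparison.

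| Penalty | Features needed |
|---|---|
| $\ell_1$ norm | number of edges |
| Trace norm | $r(r+1)/2$ |
| $\ell_1$ norms of the factors | at least $r$ |
| $\ell_1$ norm plus trace norm | $1$ |

## 5. Discussion

With either norm alone, or with the factorized penalty, few features force a simple prediction. With the sum, a single feature can produce any large connected support whose degrees are below the threshold. Two questions remain open.

1. *The critical window.* Does part 1 hold for all large connected graphs with degrees below $r/2$? The margin $r^{15/16}$ comes from the proof.
2. *Unweighted graphs.* Our theorem concerns almost all weights and does not cover a particular $0/1$ matrix. Does a random $0/1$ matrix have the same threshold?

# Appendix: Proofs

## A. Preliminary Tools

Except in B.3 and B.5, $G\subset[r]\times[r]$ contains the diagonal, and an *index* $i$ names both row $i$ and column $i$. Distinct indices $u,v$ are *adjacent* if $(u,v)$ or $(v,u)$ lies in $G$.

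The letter $C$ denotes a set of $m$ indices that is connected for this relation. We write $G_C=G\cap(C\times C)$ and $C+u=C\cup\{u\}$. For invertible $S=QH\in\mathbb R^{G_C}$, set
$$F(S)=F_{G_C}(S),\qquad \bar F(S)=\{M=-M^\top:\ QM\text{ vanishes on }G_C\}.$$
A scalar added to a matrix means that multiple of the identity.

### A.1. General position

**Lemma 1 (Generic weights).** *There are integers $f(C)\geq1$ and $\bar f(C)\ge0$ such that $\dim F(S)\ge f(C)$ and $\dim\bar F(S)\ge\bar f(C)$ for every invertible $S\in\mathbb R^{G_C}$. For almost every $S$, both are equalities, $H$ has distinct eigenvalues $\sigma_k$ with orthonormal eigenvectors $\psi_k$, and the following hold for all $I,J\subset C$, where $\delta=|I|+|J|$ and $E=Q^\top\mathbb R^I+\mathbb R^J$.*

1. *If $\delta\le m$, then $\dim E=\delta$, and $E$ is complementary to the span of any $m-\delta$ of the $\psi_k$.*
2. *If $\delta<m$, then $S^\top e_i\notin E$ for $i\notin J$, and $He_i\notin E$ for $i\notin I$.*

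We call such an $S$ *generic*.

*Proof.* Let $\mathcal Y$ consist of the pairs $(S,\sigma)\in\mathbb C^{G_C}\times\mathbb C^m$ for which the $\sigma_k^2$ are the eigenvalues of $S^\top S$ and are distinct and nonzero. It is a finite covering of the complement of a hypersurface in $\mathbb C^{G_C}$, and that complement is connected. Split $\mathcal Y$ into $\mathcal Y_\pm$ according to whether $\prod_k\sigma_k=\pm\det S$.

We first show that each half is connected. Start at $D=\operatorname{diag}(d_i)$ with distinct positive entries, and insert a variable $t$ at an off-diagonal position $(i,j)\in G_C$. The continuations $\sigma_i,\sigma_j$ of $d_i,d_j$ satisfy
$$(\sigma_i\pm\sigma_j)^2=(d_i\pm d_j)^2+t^2.$$
A loop in $t$, avoiding finitely many points, can change the sign of either one of $\sigma_i\pm\sigma_j$ alone. The monodromy therefore contains $d_i\leftrightarrow d_j$ and $d_i\leftrightarrow-d_j$. Since $C$ is connected, these generate all signed permutations with an even number of sign changes. This group is transitive on each half of the fiber.

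Locally on $\mathcal Y$, choose holomorphic eigenvectors with $\psi_k^\top\psi_k=1$, and put $\varphi_k=S\psi_k/\sigma_k$. They form complex orthogonal matrices $V$ and $U$, respectively. The matrices $Q=UV^\top$ and $H=Q^\top S$ are holomorphic on $\mathcal Y$.

Negating a row of $S$ exchanges the two halves. It preserves $H$, the $\psi_k$, the spaces $F,\bar F,E$, and the lines spanned by the $S^\top e_i$. This gives the following principle.

> **(P)** A lower bound on the rank of a locally holomorphic matrix, if it is unaffected by this exchange and holds at one point of $\mathcal Y$, holds off a proper analytic subset of each half. In particular, it holds for almost every real $S$ with its positive singular values.

Define $f(C)$ and $\bar f(C)$ as the minimal dimensions on $\mathcal Y$. The assertions about them follow from (P) and the upper semicontinuity of kernel dimension.

Let $L$ have columns $e_j$ for $j\in I$, and possibly one column $Se_i$ with $i\notin I$. Let $L'$ have columns $e_j$ for $j\in J$, and possibly one column $S^\top e_i$ with $i\notin J$. Each has independent columns at $S=D$. We claim that $[Q^\top L,\ L']$ has independent columns somewhere on $\mathcal Y$ if it has at most $m$ columns.

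By appending coordinate vectors, assume it has exactly $m$. Laplace expansion gives
$$\det[U^\top L,\ V^\top L']=\sum_K\pm\det(U_K^\top L)\det(V_{K^c}^\top L'),$$
where subscripts select columns. Negating $\sigma_k$ negates exactly the terms with $k\in K$. So if the sum vanished on $\mathcal Y$, every term would vanish.

At the point $(D,(d_i))$, the first factor is nonzero for some $K$. Relabeling the $\sigma_k$ shows that, for every $K$, it is nonzero somewhere on $\mathcal Y_+$. The same holds for the second factor. Since $\mathcal Y_+$ is connected, their product is not identically zero. This proves the claim.

The claim and (P) give part 2 and $\dim E=\delta$. Finally, $E$ is complementary to the span of some $m-\delta$ eigenvectors. Relabeling and (P) give this for every choice. $\square$

**Lemma 2 (Limits of kernels).** *If a real analytic matrix function has kernel dimension at least $k$ for all small $s$, then the values at $s=0$ of analytic curves in its kernel form a space of dimension at least $k$.*

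*Proof.* Use the Smith normal form over the ring of convergent power series. At least $k$ of its columns vanish, and the changes of basis are invertible at $0$. $\square$

### A.2. Bordering a matrix

Fix a generic $S$ on $C$ and write $F=F(S)$. For $u\notin C$, put
$$I_u=\{i\in C:(i,u)\in G\},\qquad J_u=\{j\in C:(u,j)\in G\},\qquad\delta_u=|I_u|+|J_u|,$$
$$\mathcal A_u=Q^\top\mathbb R^{I_u},\qquad\mathcal B_u=\mathbb R^{J_u},\qquad E_u=\mathcal A_u+\mathcal B_u.$$
The last sum is direct when $\delta_u\le m$. For $x\in\mathcal A_u$, $y\in\mathcal B_u$ and $\lambda>0$, consider
$$S(s)=\begin{pmatrix}S&sQx\\ sy^\top&\lambda\end{pmatrix}\in\mathbb R^{G_{C+u}}.$$
Its polar factors are analytic near $s=0$. Conjugation by $\operatorname{diag}(\mathrm{Id},-1)$ changes $s$ to $-s$. Hence, up to $O(s^2)$,
$$Q(s)=\begin{pmatrix}Q&0\\0&1\end{pmatrix}\begin{pmatrix}\mathrm{Id}&s\xi\\-s\xi^\top&1\end{pmatrix},\qquad H(s)=\begin{pmatrix}H&sh\\ sh^\top&\lambda\end{pmatrix}.$$
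Multiplying these gives
$$x=h+\lambda\xi,\qquad y=h-H\xi,\qquad \xi=(H+\lambda)^{-1}(x-y).\tag{2}$$

If $\delta_u\ge1$, Lemma 1 lets us choose $x-y$ orthogonal to none of the $\psi_k$. We always do so. By the Cauchy determinant, *the vectors $\xi$ obtained from any $m$ distinct values of $\lambda$ span $\mathbb R^C$.*

Suppose $\delta_u\le m$, and let $M(s)\in F(S(s))$ be an analytic curve. The upper right block of $M(0)$ lies in $\mathcal A_u\cap\mathcal B_u=0$. Thus $M(0)=\operatorname{diag}(M,\mu)$ with $M\in F$. Write the upper right block of $M(s)$ as $sp+O(s^2)$. The support condition on $Q(s)M(s)$ gives, at first order,
$$p+\mu\xi\in\mathcal A_u,\qquad p-M\xi\in\mathcal B_u.\tag{3}$$

Finally, let $v\notin C+u$ be nonadjacent to $u$, with $\delta_v\le m$. Let $E_v(s)$ be the space $E_v$ formed for $C+u$ and $S(s)$. It has constant dimension near $0$, and $e_u\perp E_v(0)$. So $E_v(s)^\perp$ contains an analytic curve $g(s)=(sg+O(s^2),\,1)$. At first order,
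$$g\perp\mathcal B_v,\qquad g+\xi\perp\mathcal A_v.\tag{4}$$

## B. Proof

We grow $C$ one index at a time. Lemma 3 keeps $f(C)$ from increasing. Lemmas 4 to 7 force it to decrease until it equals one.

### B.1. Adding indices

**Lemma 3 (One index).** *If $1\le\delta_u\le m-2$, then $f(C+u)\le f(C)$. If equality holds, every $M\in F$ has the form $aH+b+N$, with scalars $a,b$ and $\operatorname{range}N\subset E_u$.*

*Proof.* The triples $(x,y,\lambda)$ with $\xi\notin E_u$ form a nonempty open set. For such a triple, Lemma 2 gives a space of limits $(M,\mu)$ of dimension at least $f(C+u)$. By (3), $(M+\mu)\xi\in E_u$, so $M$ determines $\mu$. This proves the inequality.

If equality holds, every $M\in F$ occurs as a limit. Then $M\xi$ and $\xi$ are linearly dependent modulo $E_u$, where $\xi=(H+\lambda)^{-1}z$. This is a rational identity in $z\in E_u$ and $\lambda$, so it holds wherever it is defined.

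Letting $\lambda\to-\sigma_k$ shows that $M\psi_k$ and $\psi_k$ are dependent modulo $E_u$. Since $\psi_k\notin E_u$, there is $c_k$ with $M\psi_k-c_k\psi_k\in E_u$. Put $M_0=\sum_kc_k\psi_k\psi_k^\top$. Then $M-M_0$ has range in $E_u$.

Take any set $K$ of $m-\delta_u+1\ge3$ labels. By Lemma 1, $E_u$ meets $\operatorname{span}(\psi_k:k\in K)$ in a line, spanned by a vector $z$ whose coordinates in $K$ are all nonzero. The vector $\xi=(H+1)^{-1}z$ lies in this span but not on this line. Hence $(M_0+\mu)\xi=az$ for some $\mu,a$. This reads
$$c_k+\mu=a(\sigma_k+1)\qquad(k\in K).$$
Any three of the points $(\sigma_k,c_k)$ are therefore collinear, so $M_0$ is an affine function of $H$. $\square$

**Lemma 4 (An index of low degree).** *Let $\Delta$ be the largest degree of $G_C$. If $f(C)\ge2$ and $1\le\delta_u\le m-1-\Delta$, then $f(C+u)<f(C)$.*

*Proof.* Otherwise Lemma 3 gives a nonzero $M=b+N\in F$ with $\operatorname{range}N\subset E_u$. Let $X=QM\in\mathbb R^{G_C}$. For each $i$, write $NQ^\top e_i=Q^\top\alpha+\beta$ with $\alpha\in\mathbb R^{I_u}$ and $\beta\in\mathbb R^{J_u}$. Then
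$$Q^\top(be_i+\alpha)=X^\top e_i-\beta.$$
The supports of $be_i+\alpha$ and of the right side have total size at most $\delta_u+1+\Delta\le m$. By Lemma 1, both vectors vanish.

So all rows of $X$ lie in $\mathbb R^{J_u}$, and $\operatorname{range}M\subset\mathbb R^{J_u}$. A nonzero column $Me_j$ then has at most $|J_u|$ nonzero entries, while $QMe_j$ has at most $\Delta$. This contradicts Lemma 1. $\square$

**Lemma 5 (Two nonadjacent indices).** *Let $u,v\notin C$ be distinct and nonadjacent, with $1\le\delta_u,\delta_v\le m-2$ and $f(C+u+v)=f(C)$. Then*
$$F^v=\{M\in F:\operatorname{range}M\subset E_v\}$$
*is a hyperplane of $F$ not containing $H$. The range $R$ of every $M\in F^v$ satisfies*
$$R=(R\cap\mathcal A_u)+(R\cap\mathcal B_u).\tag{5}$$

*Proof.* Let $F^0$ consist of the elements of $F$ acting as a scalar on $E_v^\perp$. Since $\dim E_v^\perp\ge2$ and $H$ has simple spectrum, $H\notin F^0$.

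By Lemma 3, $f(C+u+v)=f(C+u)=f(C)$. Apply its equality case to $C+u$ and $v$. For generic weights on $C+u$, the analogue of $F^0$ has dimension at least $f(C)-1$. Near $S(0)$, the pairs consisting of such a matrix and its scalar solve a linear system that is analytic in the weights. By semicontinuity, the same dimension bound holds at $S(s)$ for all small $s$.

Lemma 2 now gives curves $M(s)\in F(S(s))$ acting as scalars $b(s)$ on $E_v(s)^\perp$. Their limits are $\operatorname{diag}(M,b)$, where $M\in F^0$ and $b$ is its scalar. These limits form a space of dimension at least $f(C)-1$. Hence $F^0$ is a hyperplane, and each of its elements occurs for every choice of $(x,y,\lambda)$.

Fix $M\in F^0$. The first-order term of $M(s)g(s)=b(s)g(s)$ gives
$$p=-(M-b)g.\tag{6}$$
Subtracting and adding the two relations in (3), we obtain
$$(M+b)\xi\in E_u,\qquad(M-b)(2g+\xi)\in E_u.$$
The vectors $\xi$ span, so $M+b$ has range in $E_u$.

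The vectors $2g+\xi$ together with $E_v^\perp$ also span. Indeed, a vector orthogonal to all of them is $\alpha+\beta$ with $\alpha\in\mathcal A_v$ and $\beta\in\mathcal B_v$. By (4), $\xi^\top(\beta-\alpha)=0$ for all $\xi$, which forces $\alpha=\beta=0$. Since $M-b$ vanishes on $E_v^\perp$, it too has range in $E_u$.

As $E_u$ is a proper subspace, $b=0$. Thus $F^0=F^v$. Now (6) gives $p\in R$, and (3) gives
$$M\xi=p-(p-M\xi)\in(R\cap\mathcal A_u)+(R\cap\mathcal B_u).$$
The vectors $M\xi$ span $R$, which proves (5). $\square$

The next lemma will show that the hyperplanes $F^v$ coincide.

**Lemma 6 (Nonorthogonality).** *Let $u,v,w\notin C$ be distinct, with $\delta_u\ge1$. Suppose that $I_v,J_v,I_w,J_w$ each have fewer than $m/2$ elements, and that at most one of $(u,v),(v,u),(u,w),(w,u)$ lies in $G$. Then for almost every $S'=Q'H'$ on $C+u$, the bilinear form $H'$ is nonzero on $(E'_v)^\perp\times(E'_w)^\perp$. Here primes denote objects formed for $C+u$ and $S'$.*

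*Proof.* Let $L_v,L_w$ be the matrices of spanning vectors defining $E'_v,E'_w$. The conclusion holds whenever
$$\operatorname{rank}\begin{pmatrix}H'&L_v\\L_w^\top&0\end{pmatrix}>\delta'_v+\delta'_w.$$
It is equivalent to this inequality when $L_v,L_w$ have independent columns, as they do near $S(0)$. By (P), it suffices to verify the conclusion at one $S(s)$ with $s$ small. Suppose it fails at all of them.

By symmetry, assume $u$ is nonadjacent to $v$. It must then be adjacent to $w$, since otherwise $e_u$ lies in both orthogonal complements at $s=0$.

Let $\eta\in E_w^\perp$. Failure at $s=0$ gives $H\eta=\alpha+\beta$ with $\alpha\in\mathcal A_v$ and $\beta\in\mathcal B_v$. Extend $\eta$ to an analytic curve
$$\eta(s)=(\eta+O(s),\ sc+O(s^2))\in E_w(s)^\perp.$$
By (4), the first-order term of $g(s)^\top H(s)\eta(s)=0$ is
$$-\xi^\top\alpha+h^\top\eta+\lambda c=0.\tag{7}$$

If $(w,u)\in G$, then $c=0$. By (2), equation (7) becomes $\xi^\top\beta+y^\top\eta=0$. Letting $\lambda\to\infty$ gives $y^\top\eta=0$, and then $\beta=0$. Hence $S\eta\in\mathbb R^{I_v}$ for all $\eta\in E_w^\perp$. Equivalently, $S^\top e_i\in E_w$ for all $i\notin I_v$. Choosing $i\notin I_v\cup J_w$ contradicts Lemma 1.

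If $(u,w)\in G$, then $c=\xi^\top\eta$, and (7) becomes $-\xi^\top\alpha+x^\top\eta=0$. In the same way $\alpha=0$. Hence $He_i\in E_w$ for all $i\notin J_v$. Choosing $i\notin J_v\cup I_w$ again contradicts Lemma 1. $\square$

**Lemma 7 (Averaging).** *Let $(I_u,J_u)$ be a nonempty finite family of pairs of subsets of $C$. Suppose each index lies in fewer than half of the $I_u$ and in fewer than half of the $J_u$. A subspace $R$ satisfying (5) for every $u$ is zero.*

*Proof.* Let $\rho=\dim R$. Choose sets $K,K'$ of $\rho$ coordinates onto which $QR$ and $R$, respectively, project injectively. By (5),
$$\rho\le|I_u\cap K|+|J_u\cap K'|.$$
If $\rho>0$, the average of the right side is less than $\rho$. $\square$

### B.2. Part 1 for a graph containing the diagonal

Put $\epsilon=r^{-1/16}$ and
$$t_0=\lceil\epsilon^{-5}\rceil,\qquad t_1=\lceil\epsilon^{-12}\rceil,\qquad t_2=\lceil\epsilon^{-14}\rceil.$$
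Then $t_0^2=o(\epsilon t_1)$, $t_1=o(\epsilon t_2)$ and $t_2=o(\epsilon r)$. We take $r$ large. A *neighborhood* is the support of a row or column of $G$, viewed as a set of indices. Each has at most $(1/2-\epsilon)r$ elements.

**Lemma 8 (Ordering).** *The indices can be ordered so that every prefix $P_t$ of length $t$ is connected and, for $t\ge t_0$, meets every neighborhood in at most $(1/2-\epsilon/2)t$ indices.*

*Proof.* Take a breadth-first spanning tree and list its vertices in depth-first preorder. Cut the list into consecutive blocks of size $\ell=\lceil24/\epsilon\rceil$ and a shorter remainder. Every ancestor of a member of a block either lies in that block or is an ancestor of its first member.

Process the full blocks in uniformly random order, and the remainder last. For each block, add the missing ancestors of its first member from the root down, and then its missing members in preorder. All prefixes are connected.

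A random full block meets a given neighborhood in at most $(1/2-7\epsilon/8)\ell$ indices on average. By Hoeffding's (1963) inequality for sampling without replacement, the first $j$ blocks meet it in more than $(1/2-3\epsilon/4)j\ell$ indices with probability at most $e^{-j\epsilon^2/32}$. A union bound gives an order in which this happens for no neighborhood and no $j\ge j_0=\lceil128\epsilon^{-2}\log r\rceil$.

Paths from the root are shortest paths, so each meets a neighborhood in at most three indices. A prefix reached while processing block $j+1$ has length $t\ge j\ell$. It meets a neighborhood in at most
$$(1/2-3\epsilon/4)j\ell+j_0\ell+\ell+3(j+1)\le(1/2-5\epsilon/8)t+O(\epsilon^{-3}\log r)$$
indices. This is at most $(1/2-\epsilon/2)t$ for $t\ge t_0$. $\square$

Call a connected set of size $m\ge t_0$ *balanced* if it meets every neighborhood in at most $(1/2-\epsilon/4)m$ indices. For such a set, $\delta_u\le m-2$ for every outside index $u$. By Lemma 3, adding an adjacent index does not increase $f$. Every $P_t$ with $t\ge t_0$ is balanced. So is every connected $P_t\cup Z$ with $t\ge t_1$ and $|Z|\le2t_0^2$.

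Start from $C=P_{t_0}$, where $f(C)\le t_0^2$. An *ordinary move* adds the first missing index in the order. A *special move* adds two indices and strictly lowers $f$. We make special moves only after reaching $P_{t_1}$, and there can be fewer than $t_0^2$ of them. Hence all sets encountered are balanced. Once $f(C)=1$, ordinary moves give $f([r])=1$, as required.

*First stage.* Make ordinary moves up to $P_{t_1}$. Suppose $f(C)\ge2$ and some index $v$ is at distance two from $C$. Add an intermediate index and then $v$. At the second addition $\delta_v\le2$, so this is a special move by Lemma 4. Repeat as long as possible. We either reach $f=1$ or obtain a set $C_0$ adjacent to every outside index, with $|C_0|\le t_1+2t_0^2$.

*Second stage.* Make ordinary moves until $C\supset P_{t_2}$. We claim that a special move is then available as long as $f(C)\ge2$. Throughout this stage $m=o(\epsilon r)$ and $|C_0|=o(\epsilon m)$.

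Suppose there is no special move. Every index is adjacent to at most $(1-2\epsilon)r$ others, so every index outside $C$ has a nonadjacent partner outside $C$. Lemma 5 applies to these pairs in both orders. In particular, every $F^v$ with $v\notin C$ is a hyperplane of $F$ not containing $H$.

Let $v,w\notin C$ be distinct. Since $\delta_v+\delta_w\le(2-\epsilon)m$, at least $\epsilon m/2$ indices of $C$ lie in at most one of $I_v,J_v,I_w,J_w$. Choose such an index $u\notin C_0$. The set $C\setminus\{u\}$ contains $C_0$, so it is connected and adjacent to $u$. The four sets have fewer than $(m-1)/2$ elements each. Lemma 6, applied to $C\setminus\{u\}$, shows that for almost every $S$ on $C$ there are
$$\eta\in E_v^\perp,\qquad\eta'\in E_w^\perp,\qquad\eta^\top H\eta'\ne0.$$
Fix a generic $S$ with this property for all $v,w$.

Take a nonzero $M\in F^v$. For any other $w$, there is a scalar $a$ with $M-aH\in F^w$. Then
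$$0=\eta^\top M\eta'=a\,\eta^\top H\eta',$$
so $a=0$. Thus $M$ lies in every $F^w$, and by Lemma 5 its range satisfies (5) for every $u\notin C$.

Each index of $C$ lies in at most $(1/2-\epsilon)r<(r-m)/2$ of the sets $I_u$, and likewise of the sets $J_u$. Lemma 7 gives $M=0$, a contradiction. This proves the claim, and hence $f([r])=1$.

### B.3. Part 1 in general

A connected graph has a maximum matching whose covered nodes induce a connected subgraph (Goddard et al., 2005). To see this, choose a maximum matching for which the induced subgraph has a component $D$ as large as possible. Suppose there is another component. Uncovered nodes are pairwise nonadjacent, so some uncovered node $x$ is adjacent both to $D$ and to a covered node $y\notin D$. Replacing the matching edge at $y$ by $xy$ enlarges $D$, a contradiction.

After permuting rows and columns, $G$ therefore has an induced connected $r\times r$ subgraph $G_0$ containing the diagonal. By B.2, we can choose $S_0\in\mathbb C^{G_0}$ in the base of the covering $\mathcal Y$ such that $\dim F=1$ at every point above it.

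Form the analogous covering for $G$, over those $S\in\mathbb C^G$ for which $S^\top S$ has $r$ distinct nonzero eigenvalues. All matrices in $\mathbb C^G$ have rank at most $r$, so this base is Zariski open and connected. With $U,V$ now of size $n\times r$, consider
$$\dim\{M=M^\top\in\mathbb C^{r\times r}:UMV^\top\in\mathbb C^G\}.$$
This is the kernel dimension of a locally holomorphic matrix, and it is always at least one. It equals one at every point above $S_0\oplus0$, and every component of the covering contains such a point. It therefore equals one off a proper analytic subset of every component. Hence $\dim F_G(A)=1$ for almost every real $A$, and Proposition 1 gives part 1. $\square$

### B.4. Part 2

By Hall's theorem, we may assume that $G$ contains the diagonal and $r=n$. The map $X\mapsto Q^\top X-X^\top Q$ sends $\mathbb R^G$ to the skew matrices. Its kernel is $QF$, and the orthogonal complement of its image is $\bar F$. Hence
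$$f([n])=|G|-\binom n2+\bar f([n]).$$
It remains to prove that $\bar f([n])=0$.

Define $\bar I_u=C\setminus I_u$ and $\bar J_u=C\setminus J_u$, and form $\bar{\mathcal A}_u,\bar{\mathcal B}_u,\bar E_u$ from them. Use the parameters of B.2. Hoeffding's inequality, applied to a random order of the indices, gives an order in which every neighborhood misses at most $(1/2-\epsilon/2)t$ indices of $P_t$ for all $t\ge t_0$.

Consider again the sets $P_t$ with $t\ge t_0$, and $P_t\cup Z$ with $t\ge t_1$ and $|Z|\le2t_0^2$. Every neighborhood covers more than half of each such set. These sets are therefore connected and adjacent to every outside index. By Lemma 1, they also satisfy $\bar{\mathcal A}_u\cap\bar{\mathcal B}_u=0$.

For an analytic curve $M(s)\in\bar F(S(s))$, the calculation leading to (3) gives $M(0)=\operatorname{diag}(M,0)$, with $M\in\bar F(S)$, and
$$p\in\bar{\mathcal A}_u,\qquad p-M\xi\in\bar{\mathcal B}_u.\tag{8}$$
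By Lemma 2, $\bar f(C+u)\le\bar f(C)$. If equality holds, every $M\in\bar F(S)$ occurs as a limit. Since the vectors $\xi$ span, each such $M$ has range in $\bar E_u$, and so vanishes on $\bar E_u^\perp$.

Now let $u,v\notin C$ be distinct, with both $(u,v)$ and $(v,u)$ in $G$, and suppose $\bar f(C+u+v)=\bar f(C)$. Apply the preceding observation to $C+u$ and $v$. As in Lemma 5, semicontinuity and Lemma 2 show that every $M\in\bar F(S)$ extends to a curve $M(s)\in\bar F(S(s))$ vanishing on $\bar E_v(s)^\perp$. That space contains an analytic curve $(sg+O(s^2),1)$, so $p=-Mg$. By (8), the range $R$ of $M$ satisfies
$$R=(R\cap\bar{\mathcal A}_u)+(R\cap\bar{\mathcal B}_u).\tag{9}$$

Start with $\bar f(P_{t_0})\le t_0^2$ and follow the order up to $P_{t_1}$. While $m\le t_1+2t_0^2$, every $u\notin C$ has a partner $v\notin C$ as above, because its row and column supports share at least $2\epsilon n$ indices. If no such pair lowers $\bar f$, then (9) holds for every $u\notin C$. Each index lies in fewer than $(n-m)/2$ of the sets $\bar I_u$, and likewise of the sets $\bar J_u$. Lemma 7 then gives $\bar F(S)=0$.

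So at most $t_0^2$ additions of pairs bring $\bar f$ to zero. Adding the remaining indices in order keeps it zero. $\square$

### B.5. Proposition 1 and the corollaries

*Proof of Proposition 1.* Let $k=\dim F_G(A)$. The map $M\mapsto QM$ is injective on $F_G(A)$. If $d<k$, some nonzero $X\in QF_G(A)$ has $\omega(X)=0$. Both norms are affine along $A+sX$ for small $s$, so $A$ is not a unique minimizer.

Conversely, take $\Omega_1=\gamma\operatorname{sgn}(A)+\tau Q$. Then $\langle\Omega_1,S\rangle\le\mathcal N(S)$, with equality at $A$. Equality forces $S\in\mathbb R^G$ and $S=UMV^\top$ with $M$ positive semidefinite, so $S\in QF_G(A)$. The functional $\Omega_1$ is nonzero on this space. Complete it by $k-1$ functionals to a map $\omega$ that is injective there. Then $A$ is the unique minimizer. $\square$

*Proof of Corollary 1.* Choose $A$ with support $G$, rank $r$, $d(A)=1$ and $\mathcal N(A)=1$. It is the unique maximizer of $\langle\Omega_1,\cdot\rangle$ on the unit ball of $\mathcal N$. For $\Omega$ near $\Omega_1$, let $A'$ be any maximizer of $\langle\Omega,\cdot\rangle$ on the intersection of this ball with $\mathbb R^G$, and let $c$ be the maximum.

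As $\Omega\to\Omega_1$, we have $A'\to A$ and $c\to1$. Thus $A'$ has the signs and the rank of $A$, and its polar factor $Q'$ tends to $Q$.

The rank is constant near $A$ in $\mathbb R^G$, so $\mathcal N$ is differentiable there along $\mathbb R^G$. Optimality gives $\Omega/c-\tau Q'=\gamma\operatorname{sgn}(A)$ on $G$. Outside $G$, the entries of $\Omega/c-\tau Q'$ tend to zero. For $\Omega$ close enough to $\Omega_1$, it follows that $\langle\Omega,S\rangle\le c\,\mathcal N(S)$ for all $S$, with equality only in $\mathbb R^G$.

Hence all maximizers on the full ball have support $G$ and rank $r$. Every nonzero prediction of $\mathcal L$ is a multiple of such a maximizer. $\square$

*Proof of Corollary 2.* A matrix in $\mathbb R^G$ with polar factor $Q$ lies in $QF_G(A)$. In part 1 this space is the line spanned by $A$.

For invertible $A$, the derivative of the polar factor in direction $X$ is $QK$, where the skew matrix $K$ solves $KH+HK=Q^\top X-X^\top Q$. Its kernel on $\mathbb R^G$ is $QF_G(A)$. In part 2 its rank is therefore $\binom n2$, so the polar map is a submersion at $A$. $\square$

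## References

Boyer, C., Chambolle, A., De Castro, Y., Duval, V., de Gournay, F., and Weiss, P. On representer theorems and convex regularization. *SIAM J. Optim.*, 29, 2019.

De Castro, Y., Espinasse, T., and Rochet, P. Reconstructing undirected graphs from eigenspaces. *J. Mach. Learn. Res.*, 18, 2017. arXiv:1603.08113.

Drusvyatskiy, D., Vavasis, S. A., and Wolkowicz, H. Extreme point inequalities and geometry of the rank sparsity ball. *Math. Program.*, 152, 2015. arXiv:1401.4774.

Garamvölgyi, D., Jackson, B., Jordán, T., and Villányi, S. Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298, 2025.

Goddard, W., Hedetniemi, S. M., Hedetniemi, S. T., and Laskar, R. Generalized subgraph-restricted matchings in graphs. *Discrete Math.*, 293, 2005.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

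Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C., and Hassibi, B. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inform. Theory*, 61, 2015. arXiv:1212.3753.

Pataki, G. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23, 1998.

Qi, X.-L. and Ranard, D. Determining a local Hamiltonian from a single eigenstate. *Quantum*, 3, 2019. arXiv:1712.01850.

Richard, E., Savalle, P.-A., and Vayatis, N. Graph prediction in a low-rank and autoregressive setting. arXiv preprint, May 2012.
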